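# Minimax estimation of autoregressive errors in additive models with irregular innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately the autoregressive parameters of the errors can be estimated in an additive time series regression with irregular innovations. The innovations are i.i.d. with a density of order $x^{\alpha-1}$ at the lower endpoint of their support, where $0<\alpha<2$, and are otherwise regular and light-tailed. The covariates are mixing and independent of the errors, and the component functions have Hölder smoothness at least $1/2$. The optimal rate is always polynomially faster than root-$T$ and polynomially slower than the rate available when the components are known. The oracle property therefore fails for every estimator, at every finite order of smoothness. The minimax exponent solves a linear program in which the trend determines a polygon and the covariates determine a half-plane. One confidence set, constructed without knowledge of the innovation law or the smoothness, has coverage tending to one and attains the optimal exponent in all regimes.

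**KEYWORDS** additive models, correlated errors, minimax rate, nonregular estimation, oracle property

## 1 | INTRODUCTION

Time series of minima, durations and flows are often modelled with innovations whose support has a finite endpoint. Such series may also depend on the season, on a slowly changing level and on explanatory variables. This leads to the model

$$Y_t=m_\theta(t)+m_0\Big(\frac tT\Big)+\sum_{j=1}^d m_j(X_t^j)+\varepsilon_t,\qquad \varepsilon_t=\sum_{i=1}^p\phi_i^*\varepsilon_{t-i}+\eta_t \tag{1}$$

for $t=1,\dots,T$. A basic question is how much accuracy in estimating $\phi^*$ is lost because the component functions are unknown.

The usual answer is that nothing is lost. For a trend alone, results of this kind are due to Truong (1991), Hall and Van Keilegom (2003) and Shao and Yang (2011). Schick (1994) treats random covariates. Vogt and Walsh (2019), whose paper is our starting point, prove an oracle result in the full model (1) under an exogeneity condition.

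The benchmark in these results is a root-$T$ estimator such as least squares. If the innovation density behaves like $x^{\alpha-1}$ at an endpoint and $\alpha<2$, an oracle can do much better, since parametric problems of this type have rate $T^{-1/\alpha}$ (Ibragimov & Has'minskii, 1981; Davis & McCormick, 1989; Feigin & Resnick, 1994; Smith, 1994). Exponential innovations are an example. So are the converse extreme value laws with shape below $-1/2$. That family appears in the temperature application of Vogt and Walsh, although the shape fitted there is in the regular range.

A separate literature estimates functions under irregular errors. Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014) study regression curves, for which the rate at smoothness $s$ is $T^{-s/(\alpha s+1)}$. Gruber and Jirak (2022) study a time-varying autoregressive coefficient. The closest result we know is that of Reiß and Selk (2017), who obtain the rate $T^{-(s+1/2)/(s+1)}$ for linear functionals of a boundary curve when $\alpha=1$ and $s\le1$. We are not aware of a minimax result for $\phi^*$ in (1) with $\alpha<2$.

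We find the minimax exponent for all $0<\alpha<2$ and all smoothness orders of at least $1/2$, when the covariates are independent of the errors. If all components have smoothness $s$ and there is at least one covariate, the rate is

$$T^{-(s+1/2)/(\alpha s+1)}$$

up to logarithms. If the trend is rougher than the other components, or there are no covariates, a second mechanism operates for small $\alpha$. Rare groups of nearby innovations that are all very close to the endpoint then carry more information than the rest of the sample. Pairs, triples and longer groups take over in turn, and each changes the formula for the exponent.

Section 2 describes the model and Section 3 the procedure. Section 4 states the lower bound and the matching adaptive upper bound. Section 5 gives examples, and Section 6 lists what remains open. The proofs are in the appendices. Their main new element is an information inequality in which the nuisance functions are moved, in a direction depending on the data, so as to hide a change of $\phi^*$ at the most informative observations.

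## 2 | MODEL

We observe $(Y_t,X_t)$, $t=1,\dots,T$, from (1). The order $p\ge1$, the dimension $d\ge0$ and the integer period $\theta$ of $m_\theta$ are fixed and known. The errors are stationary. The innovations are i.i.d. with density $f$ and distribution function $F$, and their lower endpoint is $0$. The last convention is harmless, because $m_\theta$ absorbs constants.

Let $\mathcal H(s,L)$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the last being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The parameter set $\Theta$ is defined by

$$\phi^*\in\Phi,\qquad |m_\theta|\le L,\qquad m_0\in\mathcal H(s_0,L),\qquad m_1,\dots,m_d\in\mathcal H(s_1,L).$$

We put $s_1=\infty$ when $d=0$, and $s=\min(s_0,s_1)$. We also write

$$A_\phi y_t=y_t-\sum_{i=1}^p\phi_iy_{t-i},\qquad E_t=(\varepsilon_{t-1},\dots,\varepsilon_{t-p})',\qquad \ell=\lceil\log^2T\rceil .$$

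## 3 | ESTIMATION PROCEDURE

We invert a family of instrumental variable tests, following the idea of Anderson and Rubin (1949). At the true parameter, the filtered residual does not involve $E_t$. Each test checks this at one level of precision.

Deal the multiples of $\theta\ell$ in $\{p+1,\dots,T\}$ cyclically into five equispaced grids $\mathcal T_0,\dots,\mathcal T_4$. Ties below are broken measurably, and a step with no solution returns a fixed default.

### 3.1 | Instruments

For $i=1,\dots,p$, regress $Y_{t-i}$, $t\in\mathcal T_0$, by least squares on additive step functions of $(t/T,X_{t-i})$, with $\lfloor T/\ell^3\rfloor$ equal cells per coordinate. For $t\in\mathcal T_4$, let $W_t\in\mathbb R^p$ collect the $p$ prediction errors.

### 3.2 | A boundary fit

Let $\mathcal S(K,k)$ consist of the functions that are polynomials of degree less than $k$ on each of $K$ equal cells of $[0,1]$. After a cell is rescaled to $[0,1]$, the coefficients must lie in $2^{-\ell}\mathbb Z\cap[-\ell,\ell]$. Let $\Phi_T$ be a minimal $2^{-\ell}$-net of $\Phi$. For $g=(g_1,\dots,g_d)$, put

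$$R_t(\phi,\mu,g)=A_\phi\Big(Y_t-\sum_jg_j(X_t^j)\Big)-\mu(t/T).$$

Consider all $\phi\in\Phi_T$ and $\mu,g_j\in\mathcal S(K_1,k)$ with $R_t\ge-h_1$ throughout $\mathcal T_1$. Among them, let $(\tilde\phi,\bar\mu,\tilde g)$ maximize $\#\{t\in\mathcal T_1:R_t\le2h_1\}$.

Next, split each cell into $2k$ equal subcells. Choose a piecewise polynomial $\tilde\mu$, with the same cells and degree but unrestricted coefficients, such that in every subcell the empirical $\tau$-quantile of $R_t(\tilde\phi,\tilde\mu,\tilde g)$, $t\in\mathcal T_2$, lies in $[-2h_1,4h_1]$.

### 3.3 | A coincidence fit

Fix integers $j\ge1$ and $D\ge1$. Within each of the $K_1$ cells, cut $\mathcal T_3$ into blocks of $3jD$ consecutive points and discard any remainder. The first $jD$ points of a block form $D$ disjoint *runs* of $j$ consecutive points. Its last $D$ points are *anchors*. A *configuration* consists of a run $t_1<\dots<t_j$ and an anchor $t_{j+1}$ from the same block. Treat $\mathcal T_4$ in the same way.

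For a configuration, let $c_1=1,c_2,\dots,c_{j+1}$ be the weights at these points that annihilate polynomials of degree less than $j$, and set

$$V(\phi,g)=\sum_ic_iR_{t_i}(\phi,\tilde\mu,g).$$

Let $(\check\phi,\check g)\in\Phi_T\times\mathcal S(K_2,k)^d$ maximize the number of blocks of $\mathcal T_3$ containing a configuration with $|V|\le h_2$.

We also allow $j=0$. In that case blocks and configurations are single points, $c_1=1$ and $\check g=\tilde g$.

### 3.4 | Estimation of the AR parameters

Let $[x]=\max(-1,\min(x,1))$. Put $\psi(x)=[x]-1$ if $j=0$, and $\psi(x)=[x]-[x/\ell]$ if $j\ge1$. For $t\in\mathcal T_4$, let $\Psi_t(\phi)$ be the sum of $\psi(V(\phi,\check g)/h_3)$ over the configurations with $t_1=t$. The test accepts $\phi$ if

$$\Big|\sum_tW_t\Psi_t(\phi)\Big|\le\ell^5|\Psi(\phi)|, \tag{2}$$

where $|\cdot|$ is the Euclidean norm.

We carry out this test for all $1\le k\le\ell$ and $0\le j\le\ell$, and for all admissible values of $K_1,K_2,D,h_1,h_2,h_3,\tau$ that are powers of two in $[2^{-\ell},2^\ell]$. This makes $O(\ell^9)$ tests. Let $\mathcal C_T$ be the set of $\phi\in\Phi$ accepted by all of them, and let $\hat\phi$ be any point of $\mathcal C_T$. The construction uses none of $f,\alpha,s_0,s_1,L$.

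## 4 | ASYMPTOTICS

### 4.1 | Assumptions

**(H1)** The density $f$ is locally absolutely continuous on $(0,\infty)$. For some $\alpha\in(0,2)$ and $c,C>0$,
$$f(x)\le Cx^{\alpha-1},\qquad 1-F(x)\le Ce^{-x^c}\qquad(x>0),$$
$$f(x)\ge cx^{\alpha-1},\qquad |f'(x)|\le Cx^{\alpha-2}\qquad(0<x\le1),$$
and $\int_1^\infty x^2f'(x)^2/f(x)\,dx<\infty$.

**(H2)** If $d\ge1$, the process $\{X_t\}$ is strictly stationary, geometrically $\beta$-mixing and independent of $\{\eta_t\}$. It takes values in $[0,1]^d$, where its marginal density is bounded above and away from zero. The conditional density of $X_t^1$ given past covariates is uniformly bounded.

**(H3)** The set $\Phi$ is a compact subset of the causal stationarity region and has nonempty interior. Moreover, $L>0$ and $s_0,s_1\ge1/2$.

Gamma and Weibull laws with shape $\alpha<2$ satisfy (H1).

### 4.2 | The minimax exponent

Let $r=\lceil s_0\rceil$. For $j=0,\dots,r$, define

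$$b_j=\frac{s_0\{1+\alpha\min(j,s_0)\}}{\alpha s_0+1},\qquad \nu_j=1-(j+1)\alpha b_j .$$

Let $\Pi$ be the polygonal line through $(0,1),(b_0,\nu_0),\dots,(b_r,\nu_r)$, and put

$$\rho=\max\Big\{b+\frac\nu2:\ (b,\nu)\in\Pi,\ \ \nu\ge\frac b{s_1}\Big\}. \tag{3}$$

Informally, a point $(b,\nu)$ of $\Pi$ says that, in spite of the unknown trend, the sample contains about $T^\nu$ contrasts of precision $T^{-b}$. Averaging them gives precision $T^{-b-\nu/2}$. They are useful only if they outnumber the $T^{b/s_1}$ coefficients needed to describe the covariate effects at that precision.

**Theorem 1.** *Under (H1)–(H3), there is a constant $C$ such that*
$$\liminf_{T\to\infty}\ \inf_{\bar\phi}\ \sup_\Theta\ \mathbb P\big(|\bar\phi-\phi^*|\ge T^{-\rho}(\log T)^{-C}\big)>0 .$$
*The infimum is over all estimators, including those that know $f$, $m_\theta$, the covariate law and the smoothness.*

### 4.3 | Asymptotics for the AR parameter estimator

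**Theorem 2.** *Under (H1)–(H3), there is a constant $C$ such that*
$$\inf_\Theta\ \mathbb P\Big(\phi^*\in\mathcal C_T\ \text{ and }\ \sup_{\phi\in\mathcal C_T}|\phi-\phi^*|\le T^{-\rho}(\log T)^C\Big)\to1 .$$

Thus $\hat\phi$ is minimax up to logarithms for all $(\alpha,s_0,s_1)$ in the stated range. The set $\mathcal C_T$ covers uniformly over the largest class, $s_0=s_1=1/2$, while its diameter adapts to each smaller class.

**Corollary 1.** *Assume (H1)–(H3).*

*(a) If $s_1\le s_0$ or $2\alpha+1/\min(s_0,1)\ge2$, then $\rho=(s+1/2)/(\alpha s+1)$. In all other cases $\rho$ is strictly larger.*

*(b) We have $1/2<\rho<1/\alpha$. If the component functions are known, the rate $T^{-1/\alpha}$ is attainable up to logarithms.*

By (b) and Theorem 1, no estimator attains the oracle rate uniformly over $\Theta$.

## 5 | EXAMPLES

With exponential innovations and $s_0=s_1=2$, the minimax exponent is $5/6$. This lies between the exponent $1/2$ of least squares and the oracle exponent $1$.

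With $s_0=2$ and no covariates, (3) has five regimes.

| Range of $\alpha$ | $\rho$ | Source of information |
|---|---|---|
| $[1/2,\,2)$ | $\dfrac5{2(2\alpha+1)}$ | single small innovations |
| $[(\sqrt5-1)/4,\,1/2]$ | $\dfrac{4\alpha+3}{(2\alpha+1)^2}$ | a few close pairs |
| $[1/4,\,(\sqrt5-1)/4]$ | $\dfrac{5+2\alpha-4\alpha^2}{2(2\alpha+1)}$ | many adjacent pairs |
| $[1/6,\,1/4]$ | $\dfrac{3+2\alpha}{1+4\alpha}$ | a few adjacent pairs with a third point nearby |
| $(0,\,1/6]$ | $5/2-3\alpha$ | many adjacent triples |

At $\alpha=1/4$, adding a single covariate with $s_1=2$ lowers the exponent from $7/4$ to $5/3$. In contrast with regular additive models, one more component of the same smoothness can therefore change the rate.

## 6 | EXTENSIONS

Several questions remain open. We have not determined the logarithmic factors or a limit distribution, and we have not treated smoothness below $1/2$. Our procedure searches very large finite sets, so it establishes attainability but is not a practical algorithm.

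Finally, Vogt and Walsh (2019) allow the covariates to depend on past errors, which (H2) excludes. Under such dependence, the covariate part of a residual can be correlated with $E_t$, and the tests (2) need not be valid.

## APPENDIX A: AUXILIARY RESULTS

Constants may depend on the quantities in (H1)–(H3), but not on $T$, the point of $\Theta$ or the level $w$ used below. We write $a\lesssim b$ for $a\le Cb$, and $a\prec b$ for $a\le\ell^Cb$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-c})$ for every $c$. Each grid has size of order $T'=T/\ell$.

By (H1), $F(x)\asymp\min(x,1)^\alpha$ for $x>0$, and $\max_t|E_t|\prec1$ w.o.p.

**Lemma 1.** *For $u\ne0$,*
$$\operatorname{Var}(u'E_t)\gtrsim|u|^2,\qquad \sup_x\mathbb P(|u'E_t-x|\le z)\lesssim(z/|u|)^{\min(\alpha,1)}. \tag{A1}$$
*The vectors $(\eta_t,E_t,X_t,\dots,X_{t-p})$ at the grid times can be coupled so that they agree w.o.p. with i.i.d. copies.*

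*Proof.* The vector $E_t$ is a unit triangular transformation of $(\eta_{t-1},\dots,\eta_{t-p})$, with bounded inverse, plus an independent vector. Hence some innovation enters $u'E_t$ with a coefficient of absolute value $\gtrsim|u|$. Since $f$ is bounded away from the origin, (A1) follows.

Condition (H1) gives $\int|f(x+z)-f(x)|\,dx\lesssim|z|^{\alpha/2}$. The state $k$ periods earlier shifts $E_t$ by an amount that is geometrically small in $k$. The same representation therefore shows that the errors are geometrically $\beta$-mixing, uniformly on $\Phi$.

Berbee's (1979) lemma replaces a vector by a copy independent of the past, with a mismatch probability equal to the $\beta$-coefficient. Applying it successively gives a total mismatch probability $O(Te^{-c\ell})$. □

In Lemma 2 and Appendix C we work with these independent copies. Put $E_t^\circ=E_t-\mathbb EE_t$.

**Lemma 2.** *There is an event depending only on the covariates, and holding w.o.p., on which the following is true. If $\Psi$ is a function of the data at $\mathcal T_1,\dots,\mathcal T_4$, then*
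$$\Big|\sum_{t\in\mathcal T_4}\Psi_t(W_t-E_t^\circ)\Big|\le|\Psi|(C\ell+\zeta),$$
*where $\mathbb E\zeta^2\lesssim1$ and $\zeta\prec1$ w.o.p.*

*Proof.* Let $K=\lfloor T/\ell^3\rfloor$. An additive step function satisfies $\|g\|_\infty^2\lesssim K\|g\|_{L^2}^2$. By (H2), its expected mean square on either grid is of order $\|g\|^2_{L^2}$.

We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite matrices of dimension $O(K)$ have norms at most $x$ and their sum has mean $I$, the sum has spectrum in $[1/2,3/2]$ except with probability $O(Ke^{-c/x})$. Here $x\lesssim K/T'\lesssim\ell^{-2}$. So w.o.p. the empirical norms on $\mathcal T_0$ and $\mathcal T_4$ are equivalent, and the linear map from responses on $\mathcal T_0$ to predictions on $\mathcal T_4$ has bounded norm.

The seasonal term is constant along the grids. Since $s\ge1/2$, the approximation error is $O(K^{-1/2})$ at each point, and hence $O(\ell)$ in Euclidean norm. What remains is a weighted sum of the independent centered errors on $\mathcal T_0$. Its weights are independent of these errors and have norm $O(|\Psi|)$. This gives the second moment bound. Truncation and Hoeffding's inequality give the last assertion. □

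Define $N(T^{-b})=T^\nu$ for $(b,\nu)\in\Pi$, and put

$$w_j=T^{-b_j},\qquad n=w_0^{-\alpha},\qquad e_j=\min(j,s_0)-j+1 .$$

Then $w_j=w_{j-1}n^{-e_j}$, $w_r=T^{-s_0}$ and $w_0=w_rn^{s_0}$. Also $N(w)=Tw^\alpha$ on $[w_0,1]$, and $N(w_j)=Tw_j^{(j+1)\alpha}$. On $[w_j,w_{j-1}]$, the slope of $\log N$ against $\log w$ is

$$\gamma_j=1+2j\alpha\quad(j<r),\qquad \gamma_r=r\alpha+\frac{1+\alpha s_0}{e_r}\ge1+2r\alpha . \tag{A2}$$

Since $\alpha<\gamma_1<\dots<\gamma_r$, for $w_r\le w_0v\le w_0$ we have

$$N(w_0v)=Tw_0^\alpha\max\Big\{\prod_{l=1}^rz_l^{\gamma_l}:\ n^{-e_l}\le z_l\le1,\ \prod_lz_l=v\Big\}. \tag{A3}$$

## APPENDIX B: PROOF OF THEOREM 1

### Revealing the scales

Take a smooth dyadic partition $\sum_{i\ge0}\chi_i^2=1$ of $(0,\infty)$. Here $\chi_0$ is supported in $[1/2,\infty)$, and for $i\ge1$ the $\chi_i$ are dilates of one function, supported in $[2^{-i-1},2^{-i+1}]$. Given $\eta_t$, let $S_t=2^{-i}$ with probability $\chi_i(\eta_t)^2$, independently over $t$. By (H1) and $\alpha<2$,

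$$\mathbb P(S_t\le x)\lesssim x^\alpha,\qquad \mathbb E\min(1,x^2/S_t^2)\lesssim x^\alpha . \tag{B1}$$

Given $S_t$, the density of $\eta_t$ is absolutely continuous on $\mathbb R$. Its logarithmic derivative $\lambda_t$ satisfies

$$\mathbb E[\lambda_t^2\mid S_t]\lesssim S_t^{-2},\qquad \mathbb E\big[\lambda_t^2(\eta_t-\mathbb E[\eta_t|S_t])^2\mid S_t\big]\lesssim1 . \tag{B2}$$

We reveal $S=(S_1,\dots,S_T)$ and $(\eta_t)_{t\le0}$ to the statistician.

### The prior

Fix an interior point of $\Phi$ with $\phi_p\ne0$. Give $\phi_1$ a cosine-squared density on an interval of length $\varrho\to0$ about its value at this point, and fix the other coordinates. Let $\xi$ have i.i.d. cosine-squared coordinates on $[-1,1]$, independent of $\phi_1$.

For the trend, take a smooth $\chi$ with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Use the functions of real time $y$

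$$\ell^{-1}w_rH^{s_0}\Big(\frac{y-y_0}H\Big)^l\chi\Big(\frac{y-y_0}H\Big), \tag{B3}$$

where $0\le l<r$, $H\in[1/4,n]$ is dyadic, and $y_0\le2T$ is a positive multiple of $H$. Let $\mu$ be their sum with coefficients taken from $\xi$, and set $m_0(y/T)=A_\phi^{-1}\mu(y)$. In rescaled time, each of the $O(\log T)$ scales has Hölder norm $O(1/\ell)$. The coefficients of $A_\phi^{-1}$ are summable, so $m_0\in\mathcal H(s_0,L)$ for large $T$.

If $d\ge1$, let $(\beta_l)$ be a smooth partition of unity by translates with supports of length $2h$, where $h$ is chosen in Lemma 5. Using further coordinates of $\xi$, set $m_1=\ell^{-1}h^{s_1}\sum_l\xi_l\beta_l$. All other components are zero.

If we set $Y_t$ and the regression terms to zero for $t\le0$, the model reads

$$A_\phi Y=B_\phi\xi+\eta+\iota_\phi,\qquad B_\phi=(B_0,B_{1,\phi}). \tag{B4}$$

The columns of $B_0$ are the functions (B3), and those of $B_{1,\phi}$ are the filtered covariate bumps. The vector $\iota_\phi$ vanishes for $t>p$. It depends only on the presample innovations and, smoothly, on $\phi$. Define

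$$\mathcal J=\sup_\phi\ \sup_{\|z\|_\infty\le1}\ \min_v\Big\{|v|^2+\sum_t\frac{(z-B_\phi v)_t^2}{S_t^2}\Big\},$$

where $\phi$ ranges over the support of the prior.

The next lemma is a van Trees inequality (Gill & Levit, 1995) along a data-dependent vector field. For related weighted bounds, see Bobrovsky, Mayer-Wolf and Zakai (1987).

**Lemma 3.** *If $\mathcal J\prec T^{2\rho}$ with probability tending to one, then Theorem 1 holds.*

*Proof.* Condition on $S$, the covariates and the presample innovations. Let $\partial$ denote differentiation in $\phi_1$, and put

$$Z_t=-Y_{t-1}-(\partial B_\phi\,\xi)_t-\partial\iota_{\phi,t},\qquad G=(B_\phi B_\phi'+S^2)^{-1},$$

where $S^2=\operatorname{diag}(S_t^2)$. In the coordinates $(\phi_1,\xi,\eta)$, consider the field $(1,U)$ with $U=(B_\phi'GZ,\,S^2GZ)$. By (B4), $Y$ is constant along this field.

Let $q$ be the joint density and $\Lambda=\operatorname{div}\{q\,(1,U)\}/q$. The change of variables from $\eta$ to $Y$ has unit Jacobian. Integrating by parts at fixed $Y$ therefore gives

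$$\mathbb E[(\bar\phi_1-\phi_1)\Lambda]=1 \tag{B5}$$

for every bounded estimator $\bar\phi_1$.

Let $x$ be the centered version of $(\xi,\eta)$. Its coordinates are independent, with scores $\lambda_i$, Fisher informations $I_i$ and variances $v_i$. At fixed $\phi$ the field is affine, say $U=\bar U+Qx$. Apart from the prior score of $\phi_1$, the variable $\Lambda$ equals

$$\sum_i\bar U_i\lambda_i+\sum_{i\ne k}Q_{ik}\lambda_ix_k+\sum_iQ_{ii}(\lambda_ix_i+1).$$

The second moments of these three sums are at most $\sum\bar U_i^2I_i$, $2\sum_{i\ne k}Q_{ik}^2I_iv_k$ and $C\sum Q_{ii}^2$, the last by (B2). Since $I_iv_i\ge1$, their total is

$$\lesssim\sum_iI_i\,\mathbb EU_i^2\lesssim\mathbb E\,Z'G(B_\phi B_\phi'+S^2)GZ=\mathbb E\,Z'GZ .$$

The minimum in the definition of $\mathcal J$ equals $z'Gz$. Hence $\mathbb E\Lambda^2\lesssim\varrho^{-2}+\mathcal J\,\mathbb E\|Z\|_\infty^2$. By the tail condition and Markov's inequality, the last conditional expectation is $\prec1$ with probability tending to one.

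Take $\varrho=\ell^{-C}T^{-\rho}$ with $C$ large. By (B5) and the Cauchy–Schwarz inequality, the Bayes mean squared error is $\gtrsim\varrho^2$. We may clip $\bar\phi_1$ to the prior interval, so that its error is at most $\varrho$. The error then exceeds $c\varrho$ with probability bounded away from zero. □

### The effect of the trend

**Lemma 4.** *There are functions $\sigma_t\ge\max(S_t,w_r)$ of $S$ such that*
$$\mathbb E\,\#\{t:\sigma_t<w\}\prec N(w)\qquad(w_r\le w\le1), \tag{B6}$$
*and such that, with probability tending to one, for all $z$,*
$$\min_v\Big\{|v|^2+\sum_t\frac{(z-B_0v)_t^2}{S_t^2}\Big\}\prec\sum_t\frac{z_t^2}{\sigma_t^2}. \tag{B7}$$

*Proof.* Fix $t$ and a level $w=2^kw_r\le w_0$, $k\ge0$. We try to build a trend perturbation that equals $w$ at $t$ and is $O(S_y)$ at every other time $y$.

*The scan.* Visit the other times in order of their distance from $t$. Suppose that $i<r$ times $t_1,\dots,t_i$ have been selected, at distances $D_1\le\dots\le D_i$. Put

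$$P_i(D)=w\prod_{l\le i}(D/D_l),$$

and let $H_i$ solve $P_i(H)=w_rH^{s_0}$. The solution is unique because $i<s_0$.

If $H_i>n$, the scan fails. Otherwise select the next time $y$ whose distance $D$ satisfies $D<H_i$ and $S_y<P_i(D)$. If there is no such time, the scan succeeds. If an $r$-th time is selected, it fails. The $H_i$ increase with $i$, and $1\le H_0\le n$. At level $w_r$ the scan always succeeds.

*Success.* Suppose that the scan succeeds after $i$ selections. Choose a cutoff from (B3) with $H\in(H_i/4,H_i/2]$ and $|t-y_0|\le H/2$, which is possible if $t>2n$. Set

$$g(y)=w\,\chi\Big(\frac{y-y_0}H\Big)\prod_{l\le i}\frac{t_l-y}{t_l-t}.$$

Then $g(t)=w$, and $g$ vanishes at the selected times. At any other time $y$ in its support, at distance $D$,

$$|g(y)|\le2^rw\prod_l\max(1,D/D_l)\le2^r\min(S_y,w_0). \tag{B8}$$

The last inequality holds because $y$ was not selected and $P_i(H_i)\le w_0$. The polynomial factor has size $O(w_rH^{s_0})$ on the support. Thus $g$ is a combination of $r$ of the functions (B3), with coefficients $O(\ell)$.

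*Failure.* Consider failure after $i$ selections, where $1\le i\le r$. Write $w=w_0v$ and $D_l=ny_l$, so that $1/n\le y_l\le1$. By (B1), a union bound and $\sum_{D\le n}1/D\prec1$, this has probability $\prec$ the maximum of

$$\prod_{l\le i}D_lP_{l-1}(D_l)^\alpha=v^{i\alpha}\prod_{l\le i}y_l^{1+\alpha(2l-1-i)} \tag{B9}$$

over the distances that lead to it. This expression increases in $y_i$.

If $i<r$, then $H_{i-1}\le n<H_i$, which means $\prod_{l\le i}y_l<v\le\prod_{l<i}y_l$. Increase $y_i$ until $\prod_{l\le i}y_l=v$. It remains at most one, and $v^\alpha$ times (B9) becomes $\prod_{l\le i}y_l^{\gamma_l}$.

If $i=r$, increase $y_r$ to $H_{r-1}/n\le1$. Then $v=y_r^{e_r}\prod_{l<r}y_l$, and $v^\alpha$ times (B9) becomes $(y_r^{e_r})^{\gamma_r}\prod_{l<r}y_l^{\gamma_l}$.

The scan does not involve $S_t$. Combining the two cases with (A3), we obtain

$$T\,\mathbb P(S_t<w\text{ and the scan fails at level }w)\prec N(w). \tag{B10}$$

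*Conclusion.* Call $t$ low if $S_t<w_0/\ell$. For low $t$, let $\sigma_t$ be the maximum of $S_t$ and the largest successful level. Otherwise let $\sigma_t=S_t$. Then (B6) follows from (B1) for $w\ge w_0/(2\ell)$. For smaller $w$ it follows from (B10), after rounding $w$ up to a level.

With probability tending to one, no $t\le2n$ is low. By (B1) and Chernoff's inequality, w.o.p.

$$\max_t\sum_{|y-t|\le2n}\min(1,w_0^2/S_y^2)\prec1 . \tag{B11}$$

For each $t$ with $\sigma_t>S_t$, take the function $g_t$ constructed at level $\sigma_t$. Choose $v$ so that $B_0v=\sum_tz_tg_t/\sigma_t$, the sum being over these $t$. By (B8) and (B11), the coefficients of one summand and its values away from $t$ cost $\prec z_t^2/\sigma_t^2$. By (B11) again, each time and each basis function is involved in $\prec1$ summands. The remaining coordinates of $z$ cost $z_t^2/S_t^2=z_t^2/\sigma_t^2$. The Cauchy–Schwarz inequality now gives (B7). □

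### The effect of a covariate

**Lemma 5.** *For a suitable $h$, we have $\mathcal J\prec T^{2\rho}$ with probability tending to one.*

*Proof.* Let $w_*$ be the smallest $x\in[w_r,1]$ with $N(x)\ge x^{-1/s_1}$. By (3), $T^{2\rho}=\max_{x\ge w_*}N(x)/x^2$. Put

$$w=\ell^{-C}w_*,\qquad h=w^{1/s_1},\qquad \mathcal P=\{t:\sigma_t<w\}.$$

If $w<w_r$, then $\mathcal P$ is empty. Otherwise $N(w)\le\ell^{-\alpha C}N(w_*)\le\ell^{-\alpha C}/h$. For large $C$, (B6), dyadic summation and Markov's inequality show that, with probability tending to one,

$$|\mathcal P|\,h\le\ell^{-2},\qquad \sum_t\max(\sigma_t,w)^{-2}\prec T^{2\rho}. \tag{B12}$$

If $d=0$, then $h=1$, so $\mathcal P$ is empty and (B7) finishes the proof. Let $d\ge1$ and $\|z\|_\infty\le1$. We construct $g=\sum_la_l\beta_l$ with

$$A_\phi g(X_t^1)=z_t\qquad(t\in\mathcal P). \tag{B13}$$

*Trains and clusters.* A train is a maximal chain in $\mathcal P$ with gaps at most $p$. It occupies the times from $p$ before its first member to its last member. Distinct trains occupy disjoint sets. Since $w$ is polynomially small and $\sigma_t\ge S_t$, with probability tending to one all trains have bounded length and occupy only positive times. Condition on such an $S$ satisfying (B12).

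Group the values $X_y^1$ at occupied times into clusters, which are maximal chains with gaps at most $2h$. By (H2), (B12) and Chernoff's inequality for adapted indicators, w.o.p. no interval of length $2\ell h$ contains $\ell$ of these values. Every cluster then has diameter at most $2\ell h$.

Form a bipartite multigraph in which each occupied time joins its train to its cluster. A cycle through $k$ trains yields $k$ disjoint pairs of times whose covariates are within $2\ell h$. There are at most $(C|\mathcal P|)^k$ choices of these times. By successive conditioning and (H2), each choice has probability at most $(C\ell h)^k$. The expected number of such cycles is therefore at most $(C/\ell)^k$, and the graph is a forest with probability tending to one. Likewise, the expected number of paths through $k+1$ trains is at most $|\mathcal P|(C/\ell)^k$.

*Solving (B13).* The equations of one train can be solved with the value of $g$ prescribed at any one occupied time $y$. First solve the equations with $t\le y$, in decreasing order, for the value at $t-p$. This uses $\phi_p\ne0$. Then solve those with $t>y$, in increasing order, for the value at $t$. All other values are zero.

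Root each tree at a train and proceed outwards, assigning one value to each cluster. The values at a train of depth $k$ are at most $C^{k+1}$ in absolute value. Give each $\beta_l$ that meets a cluster the value of that cluster, and give the others coefficient zero. No $\beta_l$ meets two clusters, so (B13) holds. By the path count, with probability tending to one,

$$\sum_la_l^2\prec|\mathcal P|,$$

uniformly in $z$ and $\phi$.

*The cost.* In the normalization of the prior, the coefficients cost $\prec|\mathcal P|/w^2\prec T^{2\rho}$. By (H2), (B12) and Chernoff's inequality, w.o.p. for every $l$ and $0\le i\le p$,

$$\sum_{t\notin\mathcal P}\sigma_t^{-2}\,1\{\beta_l(X^1_{t-i})\ne0\}\prec w^{-2}+hT^{2\rho}.$$

It follows that

$$\sum_{t\notin\mathcal P}\frac{\{z_t-A_\phi g(X_t^1)\}^2}{\sigma_t^2}\prec T^{2\rho}+|\mathcal P|(w^{-2}+hT^{2\rho})\prec T^{2\rho}.$$

Applying (B7) to the vector $z-A_\phi g(X^1)$ completes the proof. □

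Lemmas 3 and 5 prove Theorem 1.

## APPENDIX C: PROOF OF THEOREM 2 AND COROLLARY 1

Write $u=\phi-\phi^*$ and $\delta=T^{-s/(\alpha s+1)}$. At grid times,

$$R_t(\phi,\mu,g)=\eta_t-u'E_t-\Delta_t(\phi,g)-(\mu-\mu_\phi)(t/T). \tag{C1}$$

Here $\Delta_t=A_\phi\sum_j(g_j-m_j)(X_t^j)$, and $\mu_\phi$ is the filtered trend plus the filtered seasonal term, which is constant along the grids. After a Hölder extension of $m_0$, we have $\mu_\phi\in\mathcal H(s_0,C)$ and $\|\mu_\phi-\mu_{\phi^*}\|_\infty\lesssim|u|$.

### Coverage

By (C1), $\Psi(\phi^*)$ is independent of $(E_t)_{t\in\mathcal T_4}$ for every choice of the tuning parameters. Lemma 2 and Chebyshev's inequality bound the rejection probability of each test by $O(\ell^{-10})$. There are $O(\ell^9)$ tests, so $\mathbb P(\phi^*\notin\mathcal C_T)=O(1/\ell)$.

It remains to exhibit tests that reject distant values of $\phi$. Fix $k\ge s_0$, with $k\ge s_1$ as well if $d\ge1$. Each step below is analyzed conditionally on the earlier ones.

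### The boundary fit

**Lemma 6.** *Take $K_1\asymp\delta^{-1/s}$, $h_1\asymp\ell^{4/\alpha}\delta$ and $\tau\asymp h_1^\alpha/\ell$. Then w.o.p. $|\tilde\phi-\phi^*|\lesssim h_1$, and $\tilde\mu-\mu_{\phi^*}$ is uniformly within $O(h_1)$ of a constant. Moreover, on $\mathcal T_4$,*
$$R_t(\tilde\phi,\tilde\mu,\tilde g)=\eta_t-G_t+O(h_1),$$
*where the $G_t$ are i.i.d., $G_t$ is independent of $\eta_t$, and*
$$\mathbb P(|G_t|\le2h_1)\gtrsim1,\qquad \mathbb EF(G_t-h_1)\lesssim h_1^\alpha/\ell^2 . \tag{C2}$$

*Proof.* The number of candidates is $e^{O(K_1\ell)}$, while $T'h_1^\alpha\asymp K_1\ell^3$. The candidate closest to the truth has $|R_t-\eta_t|\le h_1$ w.o.p. It is therefore feasible and has a count $\gtrsim T'h_1^\alpha$.

Write the residual of the maximizer as $\eta_t-\Gamma_t$. Let bars denote averages over $t\in\mathcal T_1$, evaluated on fresh data. Chernoff's inequality and a union bound over candidates give

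$$\bar{\mathbb E}F(\Gamma-h_1)\lesssim h_1^\alpha/\ell^2,\qquad \bar{\mathbb E}F(\Gamma+2h_1)\gtrsim h_1^\alpha .$$

For $x>2h_1$ we have $F(x+2h_1)\lesssim F(x-h_1)$. Hence $\bar{\mathbb P}(|\Gamma|\le2h_1)\gtrsim1$. By Markov's inequality, some time $t^\circ$ satisfies (C2) with $\Gamma_{t^\circ}$ in place of $G_t$. Put $x_0=(\bar\mu-\mu_{\tilde\phi})(t^\circ/T)$ and

$$G_t=(\tilde\phi-\phi^*)'E_t+\Delta_t(\tilde\phi,\tilde g)+x_0 .$$

This proves (C2), and (A1) then gives $|\tilde\phi-\phi^*|\lesssim h_1$.

By (C2), $\mathbb P(\eta_t-G_t<-h_1)=o(\tau)$, whereas $\mathbb P(\eta_t-G_t\le3h_1)/\tau\to\infty$. A subcell contains $\asymp\ell^2/\tau$ points of $\mathcal T_2$. So w.o.p. the empirical $\tau$-quantile of $\eta_t-G_t$ lies in $[-h_1,3h_1]$ in every subcell.

A piecewise polynomial $\mu^\circ$ within $h_1$ of $\mu_{\tilde\phi}+x_0$ is thus admissible. For any admissible $\tilde\mu$, the difference $\tilde\mu-\mu^\circ$ must take a value in $[-6h_1,6h_1]$ on each subcell. Interpolating at such points in alternate subcells gives $\|\tilde\mu-\mu^\circ\|_\infty\lesssim h_1$. The remaining claims follow from (C1). □

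### Levels and configurations

Let $(b^\circ,\nu^\circ)$ be the maximizer in (3) with the smallest $b$, and put $w^\circ=T^{-b^\circ}$. There are two cases.

- If $b^\circ\le b_0$, then $w^\circ=\delta$. Put $J=0$.
- Otherwise $b_{J-1}<b^\circ\le b_J$ for some $J\ge1$. Then $s=s_0$, $\delta=w_0$ and $\gamma_J<2$. By (A2), $(j+1)\alpha<1$ for $1\le j\le J$.

Call $w\in[w^\circ,1]$ *allowed* if it lies in none of the intervals $(T^{-\epsilon}w_{j-1},w_{j-1})$, $1\le j\le J$. Fix $\epsilon>0$ so small that $w^\circ$ and all these $w_{j-1}$ are allowed, and that $\epsilon<\nu_{j-1}/4$ for $1\le j\le J$. Every allowed level satisfies $N(w)\ge w^{-1/s_1}\ge1$.

For an allowed $w\ge\delta$, use $j=0$ and put $\pi(h)=\min(h,1)^\alpha$. For an allowed $w\in[w_j,w_{j-1})$, use this $j$ and

$$D\asymp n(w/w_{j-1})^{1/e_j},\qquad \kappa=(j+1)\alpha<1,\qquad \pi(h)=D^{(j-1)\alpha}h^\kappa .$$

Then $D\lesssim nT^{-\epsilon}$, while a cell contains $\asymp n/\ell$ points of each grid. The number $M$ of configurations in a grid is thus of order $T'D$ if $j\ge1$, and of order $T'$ if $j=0$. In both cases,

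$$N(w)\prec M\pi(w)\prec N(w). \tag{C3}$$

For $j\ge1$, it suffices to check this at $D=1$ and $D=n$, since both sides are powers of $D$.

Let $j\ge1$. Since $wD^{j-1}\lesssim w_0$, for $h\prec w$ we have

$$Dh^{j\alpha}=o(1),\qquad D(hD^{j-1})^\alpha=o(1). \tag{C4}$$

The weights are those of a divided difference, so $|c_i|\asymp1$ for $i\le j$ and $|c_{j+1}|\asymp D^{1-j}$. Put $V^0=\sum_ic_i\eta_{t_i}$. As $\kappa<1$, the $(j+1)$-fold convolution of $|x|^{\alpha-1}$ is a finite multiple of $|x|^{\kappa-1}$. The density of $V^0$ is therefore $\lesssim D^{(j-1)\alpha}|x|^{\kappa-1}$. For $h\prec w$ and all $x$,

$$\mathbb P(|V^0-x|\le h)\lesssim\pi(h)(1+|x|/h)^{\kappa-1},\qquad \mathbb P(|V^0|\le h)\gtrsim\pi(h). \tag{C5}$$

The second bound follows by requiring every summand to be small. It also holds for $j=0$.

From now on, bars denote averages over configurations.

**Lemma 7.** *Let $j\ge1$, $K_2\asymp w^{-1/s_1}$ and $h_2\asymp\ell^Cw$ with $C$ large. Then w.o.p. there is a bound $h'\prec w$ such that on $\mathcal T_4$, for every $|u|\lesssim w$,*
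$$\bar{\mathbb P}\big(|V(\phi,\check g)-V^0|\le h'\big)\gtrsim1 . \tag{C6}$$

*Proof.* Let $e=\tilde\mu-\mu_{\phi^*}$. The mean value formula for divided differences bounds $|\sum_ic_ie(t_i/T)|$ by $C(\ell/T)^{j-1}$ times the oscillation of $e^{(j-1)}$ over the block.

A cell has width $\asymp n/T$. On it, Lemma 6 writes $e$ as a constant, a polynomial of size $\prec w_0$, and a Taylor remainder of $\mu_{\phi^*}$. Markov's inequality for polynomials and the Hölder condition bound the oscillation by $\prec w_0(T/n)^{j-1}(D/n)^{e_j}$. Hence, for every $\phi$,

$$\Big|\sum_ic_i(\tilde\mu-\mu_\phi)(t_i/T)\Big|\prec w+|u|. \tag{C7}$$

The logarithm of the number of candidates is $O(\ell N(w))$. Choose $C$ so large that $M\pi(h_2)\ge\ell^2N(w)$, and that the candidate closest to the truth has $|V-V^0|\le h_2/2$ w.o.p.

This candidate scores in a block whenever some run has all its innovations below $ch_2$ and some anchor has its innovation below $ch_2D^{j-1}$. By (C4), that event has probability $\gtrsim D^2\pi(h_2)$. Blocks are independent. Chernoff's inequality and a union bound therefore show that the maximizer scores, in expectation on fresh data, in $\gtrsim M\pi(h_2)$ blocks.

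It follows that $\bar{\mathbb P}(|V|\le h_2)\gtrsim\pi(h_2)$ for the maximizer. Since $V-V^0$ is independent of $V^0$, (C5) yields $\bar{\mathbb P}(|V-V^0|\le C'h_2)\gtrsim1$. As $c_1=1$, (A1) gives $|\check\phi-\phi^*|\lesssim h_2$.

By (C1) and (C7), $|\sum_ic_i\Delta_{t_i}(\check\phi,\check g)|\prec w$ with average probability $\gtrsim1$. This contrast has the same average law on $\mathcal T_3$ and $\mathcal T_4$. Replacing $\check\phi$ by $\phi$ changes it by $\prec w$. Another use of (C1) and (C7) proves (C6). □

For $j=0$, (C6) follows directly from Lemma 6, because changing $\tilde\phi$ to $\phi$ changes each residual by $\prec w$ w.o.p.

### Power

**Lemma 8.** *Let $w$ be allowed and $h_3\asymp\ell^Cw$ with $C$ large. There is a constant $C'$ such that w.o.p. the corresponding test rejects every $\phi$ with*
$$\ell^{C'}w/\sqrt{N(w)}\le|u|\lesssim w .$$

*Proof.* We first bound the mean of the statistic. The variable $V^\dagger=V(\phi,\check g)+u'E_{t_1}$ is independent of $E_{t_1}$. Define $\Omega(y)=\bar{\mathbb E}\psi((V^\dagger-y)/h_3)$. By (C6), for large $C$ we have $\bar{\mathbb P}(|V^\dagger-V^0|\le h_3/4)\gtrsim1$, and $|u'E_t|\le h_3/4$ w.o.p.

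For $j\ge1$ and $|y|\le h_3/4$, (C5) gives

$$-h_3\Omega'(y)=\bar{\mathbb P}(|V^\dagger-y|\le h_3)-\ell^{-1}\bar{\mathbb P}(|V^\dagger-y|\le\ell h_3)\ge\{c-O(\ell^{\kappa-1})\}\pi(h_3).$$

For $j=0$ the negative term is absent. In both cases $|\Omega'|\le2/h_3$ everywhere. Writing a covariance in terms of two independent copies, and using (A1), we obtain

$$-u'\,\mathbb E\sum_tE_t^\circ\Psi_t(\phi)=-M\operatorname{Cov}\{u'E_t,\Omega(u'E_t)\}\gtrsim\frac{M\pi(h_3)|u|^2}{h_3}.$$

By (C3), it follows that

$$\frac{N(w)|u|}w\prec\Big|\mathbb E\sum_tE_t^\circ\Psi_t(\phi)\Big|. \tag{C8}$$

We next bound the fluctuations. Let $Q$ count the configurations of one block at which $\psi\ne0$. The sum of $\mathbb EQ$ over blocks is $\prec N(w)$. For $j\ge1$ this follows from (C5). For $j=0$ it follows from (C2), because

$$\mathbb EF(G_t+2h_3)\lesssim F(h_3)+\mathbb EF(G_t-h_1).$$

We also have $Q\prec1$ w.o.p. This is trivial for $j=0$. For $j\ge1$, expand $\mathbb EQ^\ell$ and add configurations one at a time. There are four possibilities.

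- Both the run and the anchor have appeared before. There are at most $\ell^2$ choices.
- Only the run is new. There are at most $\ell D$ choices, each with conditional probability $\lesssim(\ell h_3)^{j\alpha}$.
- Only the anchor is new. There are at most $\ell D$ choices, each with conditional probability $\lesssim(\ell h_3D^{j-1})^\alpha$.
- Both are new. There are at most $D^2$ choices, each with probability $\lesssim\pi(\ell h_3)$.

By (C4), $\mathbb EQ^\ell\le(C\ell^2)^\ell$, and Markov's inequality proves the claim.

Truncation and Bernstein's inequality over the independent blocks now show that w.o.p.

$$|\Psi(\phi)|+\Big|\sum_tE_t^\circ\Psi_t(\phi)-\mathbb E\sum_tE_t^\circ\Psi_t(\phi)\Big|\prec\sqrt{N(w)} .$$

By Lemma 2, replacing $E_t^\circ$ by $W_t$ adds an error of the same order. These bounds hold simultaneously on any net of $\phi$ of polynomial size. They extend to all $|u|\lesssim w$, because the statistics have polynomially bounded Lipschitz constants w.o.p. Comparing them with (C8) shows that (2) fails in the stated range. □

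### Proof of Theorem 2

Let $|u|\ge\ell^{C''}T^{-\rho}$ with $C''$ large, and recall that $T^{-\rho}=w^\circ/\sqrt{N(w^\circ)}$. If $|u|\le w^\circ$, Lemma 8 at level $w^\circ$ rejects $\phi$.

Otherwise put $w=\min(|u|,1)$. All slopes of $\log N$ are at least $\alpha$, so $N(w)\ge T^{\nu^\circ}(w/w^\circ)^\alpha$. If $\nu^\circ>0$, this is polynomially large. If $\nu^\circ=0$, it is at least $\ell^{\alpha C''}$. In either case Lemma 8 rejects $\phi$, provided that $w$ is allowed.

If $w$ is not allowed, then $T^{-\epsilon}w_{j-1}<|u|<w_{j-1}$ for some $j\le J$. Since $\epsilon<\nu_{j-1}/4$, Lemma 8 at level $w_{j-1}$ rejects $\phi$.

Levels are needed only up to a factor of two, so $O(\log T)$ applications of the lemma suffice. Together with the coverage bound, this proves the theorem. □

### Proof of Corollary 1

The objective in (3) increases along the first edge of $\Pi$, because $\alpha<2$. The last feasible point of that edge is $(b,\nu)=(s,1)/(\alpha s+1)$. One can improve on it exactly when $s_1>s_0$ and $\gamma_1=2\alpha+1/\min(s_0,1)<2$. This proves (a), and also $\rho>1/2$.

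On $\Pi$ we have $\alpha b+\nu\le1$, with equality only on the first edge, where $\nu>0$. Since $\alpha<2$, every point with $\nu\ge0$ satisfies $b+\nu/2<1/\alpha$.

Finally, suppose that the component functions are known. Apply the first fit of Section 3.2 to $A_\phi\varepsilon_t$, searching over $\phi$ alone, with $T'h_1^\alpha\asymp\ell^3$. The first part of the proof of Lemma 6 applies with $K_1=1$, and gives $|\tilde\phi-\phi^*|\lesssim h_1\prec T^{-1/\alpha}$. □
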